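# A sharp drift law for the frequent directions algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent directions (FD) and its parameterized variants are observed to behave differently on data with and without drift, yet their guarantees ignore the order of the rows. We determine how drift acts on FD, in its standard form with one reduction per row and exact arithmetic. Let $\|A\|_F=1$, let $l$ be the sketch size, and let $\eta$ be the largest spectral-norm deviation of the running covariance from linear growth. We prove that the sketch covariance is within $O(\min\{1/l,\ l\eta+\eta^{2/3}\})$, in spectral norm, of an explicit soft-thresholding of $A^TA$. This holds for every stream and needs no eigenvalue gap. In dimension at least $3l$ it is tight up to an absolute constant for all $l\ge2$ and $0<\eta\le1$. Under arbitrary drift, the sketch is a $1/2$-Hölder function of the running covariance, with an absolute constant. For $n$ independent unit-length rows with arbitrarily changing distributions, the normalized sketch is within root-mean-square distance $\sqrt{6/n}$ of a matrix determined by their second moments. Continuity fails for every other fixed monotone reduction rule, including α-FD, β-FD and iterative SVD.

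**Keywords** Matrix sketching · Streaming data · Frequent directions · Concept drift · Skorokhod problem

## 1 Introduction

A matrix sketch replaces a long stream of rows $A\in\mathbb R^{n\times d}$ by a small matrix $B\in\mathbb R^{l\times d}$ with $B^TB\approx A^TA$. The FD algorithm (Liberty 2013) makes room for each new row by subtracting the same amount from all squared singular values of $B$. Iterative SVD (iSVD) removes only the smallest one. The α-FD algorithm (Ghashami et al. 2014) and the β-FD algorithm (Francis and Raimond 2018) lie between these extremes.

Francis and Raimond (2018) compared such rules on data classified by drift. Gentle reduction did better when drift was minor or absent, and stronger reduction did better when drift was sudden and major. The known error bounds cannot account for this, because they are unchanged when the rows are permuted. Two questions follow. Does the drift of a stream determine its sketch? If it does, how far can a given amount of drift move the sketch?

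This work answers both. Among fixed monotone reduction rules, the first answer is yes for FD and no for all the others. For FD we answer the second question up to an absolute constant.

### 1.1 Covariance paths and drift

Scale the input so that $\|A\|_F=1$, and let $C_t=\sum_{i\le t}a_ia_i^T$. Place $C_t$ at time $\operatorname{tr}C_t$ and interpolate linearly. This gives the *covariance path* $C(s)$, $0\le s\le1$, which ends at $C=A^TA$. A stream without drift accumulates covariance at a constant rate. We therefore define the *drift magnitude* as

$$\eta=\max_{0\le s\le1}\|C(s)-sC\|_2. \tag{1}$$

This is a property of the ordered rows, and no probability model is involved.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$, and put

$$\tau_r=\sum_{j>r}\lambda_j,\qquad \theta=\min_{0\le r<l}\frac{\tau_r}{l-r},\qquad M_*=(C-\theta I)_+ . \tag{2}$$

Here $(\cdot)_+$ replaces negative eigenvalues by zero. The number $\theta$ is the classical error bound of FD. The matrix $M_*$ is an offline summary that keeps the exact principal directions with eigenvalue above $\theta$.

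### 1.2 Overview of main contributions and scope

- **Arbitrary drift.** If two covariance paths stay within $\varepsilon$ of each other, their FD sketch covariances stay within $\sqrt{20\varepsilon}$, for all $n$, $d$ and $l$ (Theorem 1). For random rows with finite fourth moments, the sketch tracks a path determined by their conditional second moments (Theorem 2).
- **The drift law.** Every stream satisfies
$$\|B^TB-M_*\|_2=O\big(\min\{1/l,\ l\eta+\eta^{2/3}\}\big),$$
and this is tight when $d\ge3l$ (Theorems 3 and 4). The worst-case effect of drift is thus of order $\eta^{2/3}$ for $\eta\le l^{-3}$, of order $l\eta$ for $l^{-3}\le\eta\le l^{-2}$, and of order $1/l$ beyond that.
- **Other reduction rules.** No other fixed monotone rule depends continuously on the covariance path. For α-FD, β-FD and iSVD, two orders of the same rows can both have vanishing drift while one gives vanishing error and the other gives the worst-case error (Theorem 5).

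The results are theoretical and assume exact arithmetic. They concern algorithms that reduce after every row, and we make no claim about the buffered fast variants.

Section 2 gives notation and earlier work. Section 3 describes FD as a reflection. Section 4 proves the upper bounds, Sect. 5 constructs the hard streams, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notations used

Throughout, $d\ge l\ge2$. Rows are written as column vectors $a_t\in\mathbb R^d$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The eigenvalues $\lambda_j(X)$ are listed in non-increasing order, and $v_1,\dots,v_d$ are orthonormal eigenvectors of $C$. We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. A prime denotes a time derivative, and relations between derivatives hold almost everywhere.

### 2.2 Related works

#### 2.2.1 Frequent directions

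Write $M_t=B_t^TB_t$, with $M_0=0$. One step of FD is

$$M_t=M_{t-1}+a_ta_t^T-\delta_tP_t,\qquad \delta_t=\lambda_l(M_{t-1}+a_ta_t^T), \tag{3}$$

where $P_t$ is an orthogonal projector of rank $l$ whose range contains $a_t$ and the range of $M_{t-1}$. Each $M_t$ has rank at most $l-1$. The guarantee $0\preceq C-M_n\preceq\theta I$ comes from Liberty (2013), Ghashami and Phillips (2014) and Ghashami et al. (2016).

#### 2.2.2 Parameterized variants

A *monotone reduction rule* is a list $0\le f_1\le\dots\le f_l=1$. It subtracts $f_j\delta_t$ from the $j$th eigenvalue of $M_{t-1}+a_ta_t^T$. FD has $f_j=1$ for all $j$. In iSVD only $f_l$ is nonzero. In α-FD, with $\alpha<1$, the last $\alpha l$ entries are one and the rest are zero (Ghashami et al. 2014; Desai et al. 2016). The attenuate function of β-FD gives

$$f_j=\frac{e^{(j-1)\beta/(l-1)}-1}{e^\beta-1}.$$

With $g=\sum_jf_j$, the argument of Francis and Raimond (2018) bounds the covariance error $\|A^TA-B^TB\|$ by $\|A\|_F^2/g$.

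#### 2.2.3 Other related results

Later work on FD improves its error constant (Luo et al. 2019), its running time (Huang 2019) and its range of streaming models (Yin et al. 2026). Streaming PCA by Oja's method has strong guarantees for identically distributed samples (Allen-Zhu and Li 2017; Gu et al. 2026). Bienstock et al. (2022) study that method and the noisy power method under changing covariances.

Two earlier ideas enter our proofs. Tanaka (1979) proved a square-root continuity estimate for reflection in a convex subset of Euclidean space, and the proof of Theorem 1 adapts his calculation. Lebeda and Tětek (2023) compare Misra–Gries summaries, the diagonal case of FD, after separating out the mean of the counters. The form (6) below is a matrix version of that centering.

### 2.3 Limitations of previous works

The classical guarantee gives $\|M_n-M_*\|\le\theta$ whatever the drift. It does not improve as the drift tends to zero. The streaming PCA results concern other algorithms and random inputs. We know of no earlier bound that locates the FD sketch of an arbitrary stream in terms of its drift.

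## 3 Proposed description of FD

### 3.1 Intuition

FD can be viewed as subtracting $\delta_tI$ and then adding back $\delta_t(I-P_t)$. The second operation keeps the sketch positive semidefinite, and it acts only where the sketch vanishes. This is the structure of a reflected path, or Skorokhod problem. Once FD is written this way, the individual rows can be forgotten.

The same view suggests the exponent $2/3$. Drift of size $\eta$ can tilt a stored direction of weight $x$ by an angle of about $\eta/x$. That direction then escapes a fraction $(\eta/x)^2$ of the reduction. The growth law $x'\approx\eta^2/x^2$ gives $x\approx\eta^{2/3}$. Sections 4.2 and 5.1 make this precise.

### 3.2 Reflection of a covariance path

A *path* is a Lipschitz function $C(s)$ from an interval $[0,T]$ to the symmetric matrices, with $C(0)=0$ and $C'\succeq0$. It is *normalized* if $T=1$ and $\operatorname{tr}C(s)=s$. Definitions (1) and (2) apply to any normalized path, with $C=C(1)$.

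**Definition 1** A *reflection* of a path is a Lipschitz function $M(s)\succeq0$ of rank at most $l-1$, with $M(0)=0$, such that

$$K(s)=C(s)-M(s),\qquad \Delta=\operatorname{tr}K/l,\qquad L=\Delta I-K$$

satisfy

$$K'\succeq0,\qquad L'\succeq0,\qquad L'M=0. \tag{4}$$

Thus $K$ is the error matrix and $\Delta$ is the total reduction. Since $L'\preceq\Delta'I$, we may write

$$L'=\Delta'Q,\qquad 0\preceq Q\preceq I,\qquad QM=0, \tag{5}$$

taking $Q=0$ where $\Delta'=0$. Definition 1 is preserved by scaling and by non-decreasing Lipschitz changes of time.

To compare reflections we use the indefinite form

$$q(X,Y)=\operatorname{tr}(XY)-\frac{\operatorname{tr}X\,\operatorname{tr}Y}{l},\qquad q(X)=q(X,X). \tag{6}$$

For every symmetric $X$ it satisfies

$$q(X,K')=-\operatorname{tr}(XL'). \tag{7}$$

**Lemma 1** *Let $M,\tilde M$ be reflections of two paths on the same interval. Put $D=M-\tilde M$, $E=K-\tilde K$ and $G(s)=C(s)-\tilde C(s)$. Then*

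$$\|D\|^2\le2q(D),\qquad q(D,E')\ge0,\qquad q(D)'\le2q(D,G').$$

*Proof* For the first inequality, exchange the paths if needed so that $\operatorname{tr}D\ge0$. Since $D\preceq M$, it has at most $l-1$ positive eigenvalues. Pad them with zeros to a list $p_1\ge\dots\ge p_l=0$ with mean $\bar p$. As $0\le\operatorname{tr}D\le l\bar p$,

$$q(D)\ge\sum_{\lambda_j(D)<0}\lambda_j(D)^2+\sum_{i=1}^l(p_i-\bar p)^2 .$$

The terms $i=1$ and $i=l$ add up to at least $p_1^2/2$, which proves the inequality.

Next, (4) and (7) give $q(D,E')=\operatorname{tr}(\tilde ML')+\operatorname{tr}(M\tilde L')\ge0$. The last inequality follows from $D'=G'-E'$. □

**Lemma 2** *Every path has exactly one reflection, and it satisfies $\Delta'\le\operatorname{tr}C'$. For the path of a stream, the reflection passes through the FD sketches $M_t$. For a normalized straight path $C(s)=sC$, it is $sM_*$.*

*Proof* Uniqueness follows from Lemma 1 with $G=0$.

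For a stream, interpolate step (3) by

$$M_{t-1}+\sigma a_ta_t^T-\delta(\sigma)P_t,\qquad \delta(\sigma)=\lambda_l(M_{t-1}+\sigma a_ta_t^T),\quad 0\le\sigma\le1 .$$

This matrix is positive semidefinite, has rank at most $l-1$, and is supported on the range of $P_t$. Weyl's inequality gives $0\le\delta'\le|a_t|^2$. Since $K'=\delta'P_t$ and $L'=\delta'(I-P_t)$, condition (4) holds.

For a general path, cut $[0,T]$ into $m$ equal intervals and write each increment as a sum of positive semidefinite rank-one matrices. Add these in turn, at the speed that keeps the trace equal to $\operatorname{tr}C(s)$. The resulting paths are time-changed paths of streams. They have the same endpoint as $C(\cdot)$ and converge to it uniformly.

Their reflections $M^{(m)}$ are uniformly Lipschitz, because $(\Delta^{(m)})'\le\operatorname{tr}C'$. A subsequence therefore converges uniformly, with derivatives converging weak-*. Positivity, the rank bound, the monotonicity of $K$ and $L$, and the bound on $\Delta'$ all pass to the limit. So does the identity $\int\operatorname{tr}(ML')\,ds=0$. Both factors are positive semidefinite, so $L'M=0$.

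Finally, let $k$ be the smallest minimizer in (2). Comparison with $r=k-1$ gives $\lambda_k>\theta$ if $k\ge1$. Comparison with $r=k+1$ gives $\lambda_{k+1}\le\theta$; when $k=l-1$ this follows instead from $\theta=\tau_{l-1}$. Hence $M_*$ has rank $k$, and

$$\operatorname{tr}(C-M_*)=k\theta+\tau_k=l\theta. \tag{8}$$

For $M=sM_*$ we obtain $K'=C-M_*$, $\Delta'=\theta$ and $L'=(\theta I-C)_+$. These satisfy (4). □

From now on $k\le l-1$ denotes the number of eigenvalues of $C$ above $\theta$.

## 4 Theoretical guarantees

### 4.1 Arbitrary drift

**Theorem 1** *If two normalized paths satisfy $\|C(s)-\tilde C(s)\|\le\varepsilon$ for all $s$, then their reflections satisfy $\|M(s)-\tilde M(s)\|\le\sqrt{20\varepsilon}$ for all $s$. In particular, this bounds the difference between the FD sketch covariances of two such streams, which may have different lengths.*

*Proof* Use the notation of Lemma 1. Since $\operatorname{tr}G=0$,

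$$q(E)'=2q(G-D,E')\le2\operatorname{tr}(GE')\le2\varepsilon(\operatorname{tr}K'+\operatorname{tr}\tilde K').$$

The matrices $K$, $\tilde K$, $C(s)$ and $\tilde C(s)$ are positive semidefinite with trace at most one. Hence $q(E)\le4\varepsilon$, $|q(G,E)|\le2\varepsilon$ and $q(G)\le2\varepsilon$. Therefore $q(D)=q(G-E)\le10\varepsilon$, and Lemma 1 finishes the proof. □

Random fluctuations have a smaller effect than this worst-case estimate allows.

**Theorem 2** *Let $a_1,\dots,a_n$ be random rows with finite fourth moments, and let $\Sigma_t=\mathbb E[a_ta_t^T\mid a_1,\dots,a_{t-1}]$. Let $\tilde M$ be the reflection of the path on $[0,n]$ with derivative $\Sigma_t$ on $(t-1,t)$. Then the FD sketch of the unscaled rows satisfies*

$$\mathbb E\,\|B^TB-\tilde M(n)\|^2\le6\sum_{t=1}^n\mathbb E|a_t|^4 .$$

*If the rows are independent, $\tilde M$ is deterministic.*

*Proof* Give the path of the stream derivative $a_ta_t^T$ on $(t-1,t)$. On this interval $G'=\xi:=a_ta_t^T-\Sigma_t$.

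Let $X$ and $\tilde X$ be the increments of $L$ and $\tilde L$ over $[t-1,t-1+\sigma]$. By Lemma 2,

$$0\preceq X\preceq\sigma|a_t|^2I,\qquad 0\preceq\tilde X\preceq\sigma(\operatorname{tr}\Sigma_t)I.$$

With $D_0=D(t-1)$, identity (7) gives

$$\begin{aligned}q(D(t-1+\sigma),\xi)&=q(D_0,\xi)+\sigma q(\xi)+\operatorname{tr}(\xi X)-\operatorname{tr}(\xi\tilde X)\\&\le q(D_0,\xi)+\sigma\big(\|\xi\|_F^2+|a_t|^4+(\operatorname{tr}\Sigma_t)^2\big).\end{aligned}$$

The matrix $D_0$ is determined by the earlier rows, so $\mathbb E\,q(D_0,\xi)=0$. Each of the three terms in parentheses has expectation at most $\mathbb E|a_t|^4$. Integrating $q(D)'\le2q(D,\xi)$ shows that $\mathbb E\,q(D)$ grows by at most $3\,\mathbb E|a_t|^4$ during step $t$. Sum over $t$ and apply Lemma 1. □

### 4.2 Minor drift

Fix a normalized path with drift magnitude $\eta>0$, and let $M$ be its reflection. Theorem 1 gives $\|M(1)-M_*\|\lesssim\sqrt\eta$. The sharp bound needs a different argument. Put

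$$\mu=l\eta+\eta^{2/3},\qquad G=C(s)-sC,\qquad b=s\theta-\Delta,\qquad R=s(C-\theta I)+L .$$

Then $\|G\|\le\eta$, $\operatorname{tr}G=0$ and $G(1)=0$. By the definitions and (8),

$$M=R+bI+G,\qquad \operatorname{tr}M-s\operatorname{tr}M_*=lb. \tag{9}$$

Let $V=[v_1,\dots,v_k]$ and $W=[v_{k+1},\dots,v_d]$. We establish three claims.

**Claim 1.** $0\le b(1)\le4\mu$.

**Claim 2.** $\|L(1)V\|\lesssim\mu$.

**Claim 3.** $\lambda_1(W^TR(1)W)\lesssim\mu$.

They control the total reduction, the heavy directions and the light directions, respectively. Two lemmas are needed first.

**Lemma 3** *We have $b(1)\ge0$. For every $s$ we have $\Delta\le s/l$, $b\ge-l\eta$, and*

$$s\lambda_j-\Delta\ge-\rho_j,\qquad \rho_j:=\frac{(j-1)\eta}{l-j+1},\qquad 1\le j\le k .$$

*Proof* This is the classical FD argument applied at time $s$. Since $K\preceq\Delta I$ and $K\preceq C(s)$, for $0\le r<l$,

$$l\Delta=\operatorname{tr}K\le r\Delta+\sum_{j>r}v_j^TC(s)v_j\le r\Delta+s\tau_r+r\|G(s)\|.$$

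The last step uses $\operatorname{tr}G=0$. The choice $r=0$ bounds $\Delta$, and $r=k$ gives both bounds on $b$. For the last assertion take $r=j-1$ and use

$$\tau_{j-1}=\lambda_j+\dots+\lambda_k+(l-k)\theta\le(l-j+1)\lambda_j.\qquad\square$$

**Lemma 4** *Let $j\le k$, and let the columns of $Y$ be any $\nu$ of the vectors $v_1,\dots,v_j$. With $y=(\eta^2/l)^{1/3}$, for every $s$,*

$$\|L(s)Y\|\lesssim y+\rho_j\sqrt\nu .$$

*Proof* Put $\gamma_i=\lambda_i-\lambda_j\ge0$ and divide the columns into classes. The first class has $\gamma_i\le y$. The others have $\gamma<\gamma_i\le2\gamma$, where $\gamma=2^py$ and $p=0,1,\dots$.

Let $Z$ hold the columns of one class, and let $\Gamma$ be the diagonal matrix of their $\gamma_i$. With $x=s\lambda_j-\Delta\ge-\rho_j$,

$$MZ=Z(s\Gamma+xI)+GZ+LZ .$$

Multiplication on the left by $Z^TL'$ makes the left side zero. Add the transpose and integrate up to a fixed time $s_0$. This yields

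$$Z^TL(s_0)^2Z+N\Gamma+\Gamma N=-\int_0^{s_0}Z^T(2xL'+L'G+GL')Z\,ds, \tag{10}$$

where $N=\int_0^{s_0}sZ^TL'Z\,ds\succeq0$. Define

$$z=\|L(s_0)Z\|,\qquad J=\max_u\int_0^{s_0}(u^TQu)^{1/2}\,d\Delta,\qquad e=2\rho_jz+2\eta J,$$

where $u$ ranges over unit vectors in the range of $Z$. Then $\|N\|\le z$. Since $|Qu|\le(u^TQu)^{1/2}$, the right side of (10) is at most $eI$.

*First class.* Cauchy–Schwarz and $\Delta\le1/l$ give $J\le(z/l)^{1/2}$. Thus (10) implies

$$z^2\le2(\rho_j+y)z+2y^{3/2}z^{1/2},$$

and so $z\lesssim\rho_j+y$.

*Other classes.* Evaluating (10) at a top eigenvector of $N$ gives $2\gamma\|N\|\le e$. Using (10) once more,

$$z^2\le e+4\gamma\|N\|\le3e.$$

Integration by parts and $\Delta\le s/l$ give $\int_0^1s^{-1/2}d\Delta\le2/l$. Factor $(u^TQu)^{1/2}$ as $(u^TQu)^{1/4}(s\,u^TQu)^{1/4}s^{-1/4}$. Hölder's inequality with exponents $4,4,2$ then gives

$$J\le z^{1/4}\|N\|^{1/4}(2/l)^{1/2}.$$

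Consequently $e\lesssim\rho_je^{1/2}+y^{3/2}\gamma^{-1/4}e^{3/8}$, and hence

$$z^2\lesssim\rho_j^2+y^2\,2^{-2p/5}.$$

The quantity $\|L(s_0)Y\|^2$ is at most the sum of $z^2$ over the nonempty classes. There are at most $\nu$ of them, and the terms in $y^2$ form a convergent series. □

*Proof of Claim 1* For $0\le r<l$ define

$$T_r=\sum_{j\le r}\lambda_j(R)-s\operatorname{tr}M_*,\qquad U=\max_{0\le r<l}\frac{T_r}{(l-r)^{2/3}} .$$

The function $U$ is Lipschitz and $U(0)=0$. From (9), Weyl's inequality and $\operatorname{rank}M\le l-1$,

$$T_r\le(l-r)b+l\eta,\qquad b\le T_{l-1}+l\eta\le U+l\eta. \tag{11}$$

Consider a time at which $U>3l\eta$. Let $r$ attain the maximum and put $m=l-r$. Since $T_0\le0$, we have $r\ge1$. By (11), $b\ge(U-l\eta)m^{-1/3}$. By maximality and concavity,

$$\lambda_r(R)=T_r-T_{r-1}\ge U\big(m^{2/3}-(m+1)^{2/3}\big)\ge-\tfrac23Um^{-1/3}.$$

Adding these two bounds,

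$$\lambda_r(R+bI)\ge\frac{U-3l\eta}{3m^{1/3}}. \tag{12}$$

Let $u$ be a unit eigenvector of $R+bI=M-G$ with eigenvalue $x>0$. By (5), $xQ^{1/2}u=-Q^{1/2}Gu$, so $u^TQu\le\eta^2/x^2$. If $\Pi$ projects onto the top $r$ eigenvectors of $R$, then (12) gives

$$\operatorname{tr}(\Pi Q)\le\frac{9l\eta^2m^{2/3}}{(U-3l\eta)^2}.$$

With $\Pi$ held fixed, the function $m^{-2/3}(\operatorname{tr}(\Pi R)-s\operatorname{tr}M_*)$ lies below $U$ and touches it at the present time. Their derivatives therefore agree when both exist. Since $\operatorname{tr}(\Pi(C-\theta I))\le\operatorname{tr}M_*$,

$$U'\le m^{-2/3}\Delta'\operatorname{tr}(\Pi Q)\le\frac{9l\eta^2\Delta'}{(U-3l\eta)^2}.$$

Integration gives $(U-3l\eta)_+^3\le27l\eta^2\Delta\le27\eta^2$. Hence $U\le3\mu$, and (11) gives $b\le4\mu$. The lower bound is in Lemma 3. □

*Proof of Claim 2* For $1\le i\le\log_2l$, let $V_i$ hold the vectors $v_j$ with $j\le k$ and $2^i\le l-j+1<2^{i+1}$. These groups partition the columns of $V$. Group $i$ has at most $2^i$ members, each with $\rho_j\le\mu2^{-i}$. Also $y\le\mu l^{-1/3}$.

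Apply Lemma 4 to each group, and then to each single column. This gives

$$\begin{aligned}z_i&:=\max_s\|L(s)V_i\|\lesssim\mu\,(l^{-1/3}+2^{-i/2}),\\ t_i&:=\operatorname{tr}(V_i^TL(1)V_i)\lesssim\mu\,(2^il^{-1/3}+1).\end{aligned} \tag{13}$$

Therefore $\|L(1)V\|^2\le\sum_iz_i^2\lesssim\mu^2(l^{-2/3}\log l+1)\lesssim\mu^2$. □

*Proof of Claim 3* Let $h=\lambda_1(W^TRW)$, so that $h(0)=0$. Let $w$ be a unit vector in the range of $W$ that attains it. The touching argument above, together with $w^T(C-\theta I)w\le0$, gives

$$h'\le\Delta'\,w^TQw.$$

We have $Rw=hw+VV^TLw$. Applying $Q^{1/2}$ to $Mw$ and using (9),

$$(h+b)Q^{1/2}w=-Q^{1/2}Gw-\sum_iQ^{1/2}V_iV_i^TLw .$$

Since $b\ge-l\eta$, it follows that

$$\big((h-l\eta)_+^3\big)'\le3\Delta'\Big(\eta+\sum_iz_i\|Q^{1/2}V_i\|_F\Big)^2 .$$

Now $\int_0^1\|Q^{1/2}V_i\|_F^2\,d\Delta=t_i$ and $\Delta(1)\le1$. Minkowski's inequality in $L^2(d\Delta)$ gives

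$$(h(1)-l\eta)_+^{3/2}\le\sqrt3\,\Big(\eta+\sum_iz_i\sqrt{t_i}\Big).$$

We have $\eta\le\mu^{3/2}$, and by (13),

$$\sum_iz_i\sqrt{t_i}\lesssim\mu^{3/2}\sum_{i\le\log_2l}\big(2^{i/2}l^{-1/2}+l^{-1/3}+l^{-1/6}+2^{-i/2}\big)\lesssim\mu^{3/2}.$$

Thus $h(1)\lesssim\mu$. □

**Theorem 3** *The reflection of any normalized path with drift magnitude $\eta$ satisfies*

$$\|M(1)-M_*\|\lesssim\min\{\theta,\ l\eta+\eta^{2/3}\}\le\min\{1/l,\ l\eta+\eta^{2/3}\}.$$

*In particular, this bounds $\|B^TB-M_*\|$ for the FD sketch of every stream with $\|A\|_F=1$.*

*Proof* The case $\eta=0$ is covered by Lemma 2. Otherwise put $D=M(1)-M_*=(C-M_*)-K(1)$. Both terms lie between $0$ and $\theta I$, so $\|D\|\le\theta\le1/l$.

By (9), $DV=(L(1)+b(1)I)V$. Claims 1 and 2 give $\|DV\|\lesssim\mu$. Also

$$W^TDW=W^TM(1)W=W^TR(1)W+b(1)I.$$

This matrix is positive semidefinite, so Claims 1 and 3 bound its norm by a constant times $\mu$. Finally, $\|D\|\le2\|DV\|+\|W^TDW\|$. □

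## 5 Hard streams

### 5.1 Tightness of the drift law

**Theorem 4** *For all $l\ge2$, $d\ge3l$ and $0<\eta\le1$, there is a stream with $\|A\|_F=1$ and drift magnitude at most $\eta$ whose FD sketch satisfies*

$$\|B^TB-M_*\|\ge\tfrac1{11}\min\{1/l,\ l\eta+\eta^{2/3}\}.$$

*Proof* It suffices to construct a normalized path that achieves the constant $1/10$. Indeed, take such a path for a slightly smaller $\eta$, approximate it by streams with the same endpoint as in Lemma 2, and apply Theorem 1. Unused coordinates are left at zero.

*Case 1: $\eta>(4l)^{-3}$, an early change of concept.* Let $H$ and $F$ be coordinate projectors with disjoint supports and ranks $l-1$ and $l$. Put $w=\min\{l\eta,1/l\}$ and $C=H/l+F/l^2$. Define the path and its reflection as follows.

| Time | $C'(s)$ | $K'$ | $\Delta'$ | $M$ |
|---|---|---|---|---|
| $[0,w]$ | $F/l$ | $F/l$ | $1/l$ | $0$ |
| $[w,lw]$ | $H/(l-1)$ | $0$ | $0$ | $(s-w)H/(l-1)$ |
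| $[lw,1]$ | $C$ | $C$ | $1/l$ | $wH$ |

Each line satisfies (4). The path rejoins $sC$ at time $lw$. Its largest deviation occurs at time $w$ and equals $w/l\le\eta$.

Here $\theta=1/l$ and $M_*=0$, so $\|M(1)-M_*\|=w$. Since $l\eta+\eta^{2/3}\le5l\eta$ in this case, the required bound holds.

*Case 2: $\eta\le(4l)^{-3}$, rotating directions.* Put

$$r=l-1,\qquad x=\frac{\eta^{2/3}}4,\qquad p=\frac{1-rx}{l},\qquad \omega=\frac{p}{\sqrt r\,x^{3/2}} .$$

Then $\sqrt x\le1/(8l)$. In $\mathbb R^3$ let

$$e=(1,0,0),\qquad w(s)=(0,\cos\omega s,\sin\omega s),\qquad z=w'/\omega,\qquad u=\sqrt{1-x}\,e+\sqrt x\,w .$$

Take the direct sum of $r$ copies of

$$M=sx\,uu^T,\qquad K'=p\,(uu^T+zz^T/r),\qquad K(0)=0,$$

and define $C(s)=M(s)+K(s)$. The vectors $u,z$ are orthonormal and $\Delta'=p$, so (4) holds. In each copy, $C'$ is supported on the span of $u,z$, where its matrix is

$$\begin{pmatrix}x+p&sp/\sqrt r\\ sp/\sqrt r&p/r\end{pmatrix}\succeq0 .$$

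Its total trace is $rx+lp=1$. Thus $C(s)$ is a normalized path and $M$ is its reflection.

We now bound the drift. Let $\Pi=I_3-ee^T$, and let $\bar U=(1-x)ee^T+x\Pi/2$ be the average of $uu^T$ over a period. Let $\bar C$ be the direct sum of $r$ copies of $(x+p)\bar U+p\Pi/(2r)$. In each copy,

$$C(s)-s\bar C=sx(uu^T-\bar U)+p\int_0^s(uu^T-\bar U)+\frac pr\int_0^s(zz^T-\Pi/2).$$

Here

$$uu^T-\bar U=\sqrt{x(1-x)}\,(ew^T+we^T)+x(ww^T-\Pi/2).$$

The integral of $w$ has norm at most $2/\omega$. The integrals of $ww^T-\Pi/2$ and $zz^T-\Pi/2$ have norm at most $1/(2\omega)$. The three terms above therefore have norms at most $2x^{3/2}$, $3\sqrt{rx}\,x^{3/2}$ and $x^{3/2}$. Their sum is at most $\varepsilon:=4x^{3/2}$, so the drift magnitude is at most $2\varepsilon=\eta$.

The eigenvalues of $\bar C$ on the used coordinates are $(1-x^2)/l$ and $(1+rx^2)/(2rl)$. Both are at most $1/l$. Hence $\lambda_1\le1/l+\varepsilon$, and (2) gives $\theta\ge1/l-r\varepsilon$. It follows that $\|M_*\|\le l\varepsilon\le x/2$, whereas $\|M(1)\|=x$. Since $l\eta\le\eta^{2/3}/4$,

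$$\|M(1)-M_*\|\ge\frac{\eta^{2/3}}8\ge\frac{l\eta+\eta^{2/3}}{10}.\qquad\square$$

At $\eta=l^{-2}$, Case 1 moves the reflection by exactly $\sqrt\eta$ from that of the straight path. The exponent $1/2$ in Theorem 1 is therefore optimal among bounds with a constant independent of $l$.

### 5.2 Comparison of FD with its parameterized variants

**Theorem 5** *Fix a monotone reduction rule other than FD, so that $f_1<1$, and let $g=\sum_jf_j$. There is a sequence of matrices with $l$ columns, each with two row orders whose drift magnitudes tend to zero, with the following property. The scaled covariance error $\|A^TA-B^TB\|/\|A\|_F^2$ tends to $1/g$ in the first order, and has limit superior at most $f_1/g$ in the second.*

*Proof* Call the row $\sqrt c\,e_j$ a weight $c$ on coordinate $j$. For each $j\le l$, the matrix has one starter row of weight $h_j=2(l+1-j)$ on coordinate $j$. It also has $T$ rounds, each of which puts weight $f_j$ on coordinate $j$ for all $j$. Thus $\|A\|_F^2=gT+O(1)$ as $T\to\infty$, with $l$ fixed. Any order that keeps the rounds intact has drift magnitude $O(1/T)$.

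The first order consists of starters $1,\dots,l-1$, then the rounds in coordinate order $1,\dots,l$, and then starter $l$. Before each reduction in a round, the weights $h_j+f_j$ for $j<l$ are strictly decreasing and exceed one. Coordinate $l$ has weight one. So $\delta=1$, and the sketch returns to $\operatorname{diag}(h_1,\dots,h_{l-1},0)$. The final error on coordinate $l$ is at least $T$, which asymptotically matches the upper bound $\|A\|_F^2/g$.

The second order consists of starters $2,\dots,l$, then the rounds in order $2,\dots,l,1$, and then starter $1$. In each round, every coordinate $j\ge2$ gains $f_j\ge f_1$ and loses at most $f_1$, so its weight stays at least two. Coordinate $1$ is then the smallest and is removed, with $\delta=f_1$. The final error is at most $\sum_t\delta_t\le f_1T+h_1$. □

The two orders have asymptotically the same covariance path. No analogue of Theorem 1, with any modulus of continuity, can therefore hold for these rules. For α-FD, β-FD and iSVD we have $f_1=0$, so the two errors are asymptotically the worst possible and zero.

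### 5.3 Inferences

Let $\|A\|_F=1$ and $\mu=l\eta+\eta^{2/3}$. The following statements concern FD.

- **Covariance error.** Since $\|C-M_*\|=\min\{\lambda_1,\theta\}$, Theorem 3 gives
$$\|A^TA-B^TB\|=\min\{\lambda_1,\theta\}+O(\mu).$$
When $\lambda_1\ge\theta$ and $\mu\ll\theta$, FD nearly attains its worst-case bound. This accounts for its weak covariance error on data without drift.

- **Projection error.** For $1\le r\le k$, let $A_r$ and $B_r$ be best rank-$r$ approximations, and let $\hat P=B_r^\dagger B_r$. Then
$$\|A-A\hat P\|_F^2-\|A-A_r\|_F^2\lesssim\frac{\lambda_r}{\lambda_r-\theta}\,r\mu .$$
To see this, let $P$ project onto $v_1,\dots,v_r$. Put $\zeta=r-\operatorname{tr}(V^T\hat PV)$ and $X=\operatorname{tr}((P-\hat P)M_*)$. Expanding in the $v_j$ gives $X\ge(\lambda_r-\theta)\zeta$. Optimality of $\hat P$ for $B^TB$ gives $X\le2r\|B^TB-M_*\|$. The excess error is $\operatorname{tr}((P-\hat P)C)\le X+\theta\zeta$, and the bound follows. For fixed $C$ and $l$, the excess vanishes with the drift.

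- **Leading directions.** For $j\le\min\{k,l/2\}$, Lemma 4 with $\nu=1$ gives
$$\big|B^TBv_j-(\lambda_j-\Delta(1))v_j\big|\lesssim\eta+(\eta^2/l)^{1/3}.$$
This residual is much smaller than $1/l$ as soon as $\eta\ll1/l$. The whole sketch needs $\eta\ll1/l^2$ in the worst case.

- **Drifting distributions.** Suppose the rows, before scaling, are independent unit vectors whose laws are pairwise within total variation distance $\kappa$. Their second moments differ by at most $\kappa$ in spectral norm, so the normalized mean path has drift magnitude at most $\kappa$. Let $\bar M_*$ be given by (2) for the average second moment. Theorems 2 and 3 give, for the scaled sketch,
$$\mathbb E\,\|B^TB-\bar M_*\|\lesssim n^{-1/2}+l\kappa+\kappa^{2/3}.$$

## 6 Conclusion

FD is the reflection of the covariance path of its input. Its sketch depends continuously on that path, and no other fixed monotone reduction rule has this property. Without drift the reflection is the soft-thresholded covariance. Drift of magnitude $\eta$ moves it by $\Theta(\min\{1/l,\ l\eta+\eta^{2/3}\})$ in the worst case, when $d\ge3l$. We have not determined whether the exponent $1/2$ for two general paths remains optimal when $l$ is fixed.
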